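\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Or}{\mathrm{O}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\trn}[1]{\left\|#1\right\|_{\mathrm{tr}}}

\begin{document}

\title{\bf Approximate Randomization of a Stream of Qubits:\\
Trading Key for Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Perfect encryption of $n$ qubits takes $2n$ bits of key, while Dickinson
and Nayak showed that $n+\Or(1)$ bits suffice for constant error in trace
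norm. We determine how much of this saving is available to a stream
cipher: a device that reads the key once, on a fixed schedule, and applies
a unitary operator to each qubit in turn. Fix an error of at most $1/2$.
With $\mu\log n$ bits of memory, the optimal key length is
$(\max\{1,2-\mu\}+o(1))n$. It is attained with Pauli operators.

Next, we show that for $1<\mu<2$ the key must exceed $n$ by
$n^{2-\mu-o(1)}$ bits, and that this is tight when public coins are
allowed. Finally, even with unlimited memory, the device must at some
point read the key $\log n-\Or(\log\log n)$ bits ahead of the message.
This is tight up to the second-order term.
\end{abstract}

\section{Introduction}

\subsection{Encryption of a quantum stream}

Suppose that qubits arrive one at a time at a transmitter, which must
encrypt each of them before it sees the next. The quantum one-time pad is
well suited to this task. The transmitter reads two bits of key, applies
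the Pauli operator that they name, and forgets them. Two bits per qubit
are necessary for perfect secrecy~\cite{AMTW,BR}.

Half as much key is enough if a small error is tolerated and the
eavesdropper is not entangled with the message. Hayden, Leung, Shor, and
Winter~\cite{HLSW} proved that $n+\log n+2\log\frac1\epsilon+\Or(1)$ bits
suffice for error $\epsilon$. Ambainis and Smith~\cite{AS} gave efficient
schemes, one of which avoids the $\log n$ term by sending public random
bits with the ciphertext. Dickinson and Nayak~\cite{DN} achieved
$n+2\log\frac1\epsilon+4$ bits with Pauli operators and no public
randomness. Later work treated the operator norm~\cite{Aubrun},
adversaries with side information~\cite{DD}, and the time needed to
expand the key~\cite{TS}.

The scheme of Ref.~\cite{DN} also acts on one qubit at a time, but it
computes its Pauli operators from the whole key. We ask whether the
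saving can be had by a transmitter that remembers little, or that receives
the key only as fast as the message. A first attempt is to apply the
scheme to successive blocks, storing the key of one block at a time. For
constant error, each block then costs about $\log n$ extra bits. With $s$
bits of memory, this saves nothing until $s$ exceeds about $2\log n$, and
then uses about $s/(s-\log n)$ bits per qubit. We know of no better
construction in the literature, and of no lower bound that takes memory
into account. (Finite-state encryption of classical sequences has been
studied by Merhav~\cite{Merhav}.)

In this article, we find the exact rate for constant error. Each bit of
memory saves $n/\log n$ bits of key, to first order, until the rate
reaches one bit per qubit at $s=\log n$. The construction imposes
overlapping nonlinear checks on an otherwise random string of Pauli
operators.

We then turn to the lower-order terms. A key as short as that of
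Ref.~\cite{DN} requires at least about twice as much memory as is needed
for rate one. Moreover, no amount of memory gives this key length for all
prefixes of a stream at once. In this sense the $\log n$ term, which
Dickinson and Nayak removed, is the price of using the key as it arrives.

The rank argument of Ref.~\cite{DN} cannot give these bounds, since it
says nothing once a block has more key bits than qubits. We show that such
a block still leaks a small amount, and that the leaks of different blocks
add up, however their keys are correlated.

\subsection{Preliminaries}

Logarithms are to base $2$, and $n\ge2$ throughout. We write $\psi$ for
the density matrix of a pure state $|\psi\rangle$, and $\trn{\cdot}$ and
$\|\cdot\|_F$ for the trace and Frobenius norms.

\begin{definition}
A \emph{stream cipher} on $n$ qubits with \emph{memory} $s$ has a fixed
schedule $0=k_0\le k_1\le\dots\le k_n=K$, and a state in $\{0,1\}^s$ that
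is initially zero. The key is uniform in $\{0,1\}^K$. At step $j$, the
cipher reads the next $k_j-k_{j-1}$ bits of key. A table, which may depend
on $j$, maps these bits and the state to a single-qubit unitary $U_j$ and
a new state. The associated map and its \emph{error} are
\[
R(\rho)=\E\,(U_1\otimes\dots\otimes U_n)\rho(U_1\otimes\dots\otimes U_n)^\dagger,
\qquad
\max_\rho\trn{R(\rho)-\I/2^n},
\]
where $\rho$ ranges over all $n$-qubit states. The \emph{reserve} of the
cipher is $\max_j(k_j-j)$.

In a cipher with \emph{public coins}, the tables are drawn at random,
independently of the key and the message, and are revealed. The schedule
remains fixed, and the trace distance is averaged over the coins before
the maximum is taken.
\end{definition}

Only the state carried from one step to the next counts as memory. The
receiver decrypts perfectly by running the same device and applying
$U_j^\dagger$. The reserve is the stock of key needed in advance if one
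further bit arrives with each qubit.

In a \emph{Pauli cipher}, each $U_j$ is a Pauli operator, labeled by two
bits. Let $o\in\{0,1\}^{2n}$ be the string of labels, and let
$\lambda(a)=\E(-1)^{\ip{a,o}}$, where the average is over the key. Let
$\supp(a)$ be the set of qubits at which $a$ is non-zero. We use a
weighted form of the small-bias argument of Ambainis and Smith~\cite{AS}.

\begin{definition}
A Pauli cipher has \emph{cost} at most $\sum_T w_T2^{|T|}$ if the weights
$w_T\ge0$, indexed by sets of qubits, satisfy
$\E\,\lambda(a)^2\le\sum_{T\supseteq\supp(a)}w_T$ for all $a$. Here the
expectation is over the public coins, if any.
\end{definition}

\begin{proposition}
\label{prop-cost}
A Pauli cipher of cost at most $1+\epsilon^2$ has error at most
$\epsilon$. Bounds on the cost multiply when ciphers are concatenated with
independent keys and coins.
\end{proposition}

The short proof is in Appendix~\ref{app}. We may always stop a cipher
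early, since a partial trace does not increase the error.

\subsection{Statement of results}

We assume that $0<\epsilon\le1/2$, and put
\[
\ell=\log\frac{n}{\epsilon^2},\qquad \ell'=\log\frac n\epsilon .
\]
Section~\ref{sec-explicit} contains our main construction.

\begin{theorem}
\label{thm-upper}
For every $\delta>0$ there is a constant $C$ such that, for all
$n,\epsilon,s$, some Pauli stream cipher without public coins has memory
at most $s$, error at most $\epsilon$, and key length
\[
K\le\Big(2-\min\Big\{1,\frac s\ell\Big\}+\delta\Big)n+C\ell .
\]
Its tables can be computed deterministically in time $(n/\epsilon)^C$.
\end{theorem}

In Section~\ref{sec-lower} we prove a converse. Like all our lower bounds,
it holds for arbitrary single-qubit unitaries, and uses only product
states as messages.

\begin{theorem}
\label{thm-lower}
Every stream cipher with memory $s$ and error at most $\epsilon$, with or
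without public coins, has
\[
K\ge\Big(2-\min\Big\{1,\frac s{\ell'}\Big\}
-\Or\Big(\frac{\log\ell'}{\ell'}\Big)\Big)n-\Or(\ell').
\]
\end{theorem}

\begin{corollary}
Fix $\epsilon\in(0,1/2]$ and $\mu\ge0$. The least key length of a stream
cipher with error at most $\epsilon$ and memory $\lfloor\mu\log n\rfloor$
is $(\max\{1,2-\mu\}+o(1))n$, with or without public coins.
\end{corollary}

Beyond $s=\log n$, further memory reduces the excess of $K$ over $n$.

\begin{theorem}
\label{thm-excess}
\begin{enumerate}
\item There is a constant $c>0$ such that every stream cipher with error
at most $1/2$ and memory $\log n\le s\le2\log n$, with or without public
coins, has
\[
K-n+s+1\ge\frac{c\,n^2}{2^s\log^4n}.
\]
\item If $2^s\ge4n/\epsilon^2$, some Pauli stream cipher with public coins
has memory $s$, error at most $\epsilon$, and
$K\le n+s+8n^2/(\epsilon^22^s)$.
\item Some Pauli stream cipher without public coins has memory
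$\Or(\ell)$, error at most $\epsilon$, and $K\le n+\Or(\ell)$.
\end{enumerate}
\end{theorem}

Thus, for fixed $\epsilon$ and memory $\mu\log n$ with $1<\mu<2$, the
optimal key length with public coins is $n+n^{2-\mu+o(1)}$. In either
model, a key of $n+\Or(\log n)$ bits requires
$2\log n-\Or(\log\log n)$ bits of memory.

Our last result places no restriction on memory.

\begin{theorem}
\label{thm-reserve}
The reserve $r$ of a stream cipher with error at most $\epsilon$, with or
without public coins, satisfies
$\lfloor n/(r+2)\rfloor\le192\,\epsilon\,2^r$. Conversely, some Pauli
stream cipher without public coins has error at most $\epsilon$ and
reserve $\ell+\log\ell+\Or(1)$.
\end{theorem}

For fixed $\epsilon$, the optimal reserve is therefore within
$\log\log n+\Or(1)$ of $\log n$. In particular, a cipher for an unending
stream must have $k_n\ge n+\log n-\log\log n-\Or(1)$ for infinitely
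many~$n$.

\begin{remark}
The quantities $\ell$ and $\ell'$ agree to first order when
$\epsilon=n^{-o(1)}$, and are within a factor of $2$ in general. We do not
close this gap for smaller $\epsilon$. We also leave open whether the
exponent $2-\mu$ can be attained without public coins.
\end{remark}

\section{An explicit stream cipher}
\label{sec-explicit}

Here we prove Theorem~\ref{thm-upper}. The stream is divided into frames
of $\Or(\ell)$ qubits, which are encrypted independently. Within a frame,
the labels satisfy checks arranged as in a convolutional code. Each check
is a sum of table look-ups, as in tabulation hashing (see, e.g.,
Ref.~\cite{PT}), so the device need only remember its running value.

Let $W\ge5$ and $1\le h\le b$ be integers, and put $B=W^2$ and $q=2^b$. A
frame has $B$ blocks of $b$ qubits, with labels
$o_1,\dots,o_B\in\{0,1\}^{2b}$. Let $z(o)$ denote the first $h$ bits of
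$o$. Given functions $G_{ij}:\{0,1\}^{2b}\to\{0,1\}^h$, we choose the
labels uniformly subject to
\begin{equation}
\label{eq-check}
z(o_j)=\bigoplus_{i=j-W}^{j-1}G_{ij}(o_i),\qquad W<j\le B .
\end{equation}
At the start of block $j>W$, the device takes $z(o_j)$ from check $j$ and
reads the other $2b-h$ bits of $o_j$ from the key. For $j\le W$ it reads
all of $o_j$. It then updates the at most $W$ open checks, and holds $o_j$
until the block ends. The memory is at most $hW+2b$, and the number of key
bits per qubit is
\begin{equation}
\label{eq-rate}
2-\frac hb\Big(1-\frac1W\Big).
\end{equation}

\begin{proposition}
\label{prop-frame}
There are functions $G_{ij}$ for which a frame has cost at most
$1+C_Wq^{3-W}$, where $C_W\ge1$ depends only on $W$. For fixed $W$, they
can be found in time polynomial in $q$.
\end{proposition}

\begin{proof}
Expanding the indicator of equation~(\ref{eq-check}) in characters gives
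\[
\lambda(a)=\sum_c\prod_{i=1}^Bg_i(a,c),\qquad
g_i(a,c)=\E_{o}(-1)^{\ip{a_i,o}+\ip{c_i,z(o)}+\sum_j\ip{c_j,G_{ij}(o)}}.
\]
Here $c_j$ ranges over $\{0,1\}^h$ for $W<j\le B$ and is zero for $j\le W$,
the string $o$ is uniform in $\{0,1\}^{2b}$, and the inner sum is over
checks $j$ with $i<j\le i+W$.

Let $\lambda_J(a)$ be the part of the sum in which $\{j:c_j\ne0\}=J$, and
let
\[
A=A(J)=\bigcup_{j\in J}\{j-W,\dots,j-1\}.
\]
For $i\notin A\cup J$, the factor $g_i$ is the indicator of $a_i=0$. So
$\lambda_J(a)$ vanishes unless $a$ is supported on the blocks in
$A\cup J$. In particular, $\lambda_\emptyset(a)=0$ for $a\ne0$.

Put $t=2B$. Choose the $G_{ij}$ independently, each with uniform,
$2t$-wise independent values. Fix $a$ and $J\ne\emptyset$. Then
\[
\E\,\lambda_J(a)^{2t}=\sum_{c^1,\dots,c^{2t}}\ \prod_{i=1}^B
\E\prod_{p=1}^{2t}g_i(a,c^p),
\]
where every $c^p$ has support $J$. We bound the factors with $i\notin A$
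by $1$ in absolute value. For $i\in A$, write the product of the $g_i$ as
an average over $o^1,\dots,o^{2t}$. Let $\pi_i$ be the partition of
$\{1,\dots,2t\}$ that records which of these strings are equal. A given
partition, with $|\pi_i|$ classes, occurs with probability at most
$q^{-2(2t-|\pi_i|)}$. The expectation over the $G_{ij}$ is zero unless
\begin{equation}
\label{eq-class}
\bigoplus_{p\in S}c^p_j=0\quad
\text{for all classes $S$ of $\pi_i$ and all checks $j$ with $i<j\le i+W$.}
\end{equation}
One of these checks is in $J$, so no class is a singleton, and
$|\pi_i|\le t$.

Now fix the partitions. For $j\in J$ we have $j-1\in A$, and
equation~(\ref{eq-class}) with $i=j-1$ leaves at most
$q^{2t-|\pi_{j-1}|}$ choices for $(c^1_j,\dots,c^{2t}_j)$, because
$h\le b$. Hence
\[
\E\,\lambda_J(a)^{2t}
\le\sum_{(\pi_i):\,|\pi_i|\le t}\ \prod_{i\in A}
q^{-(2-[i+1\in J])(2t-|\pi_i|)}
\le(2t)^{2tB}q^{-t(2|A|-|J|)} .
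\]
Let $C_1=2(2t)^{2B}$. By Markov's inequality, the bound
\begin{equation}
\label{eq-good}
\lambda_J(a)^2\le C_1q^{1-2|A|+|J|}
\end{equation}
fails with probability at most $(2q)^{-2B}$. There are at most
$2^Bq^{2B}$ pairs $(a,J)$, so some choice of functions satisfies all these
bounds. For $a\ne0$ we have
$\lambda(a)^2\le2^B\sum_{J\ne\emptyset}\lambda_J(a)^2$. Giving weight $1$
to the empty set, we see that the cost is at most
\[
1+2^BC_1\sum_{J\ne\emptyset}q^{1-2|A|+|J|+|A\cup J|}.
\]

Suppose $A$ consists of $e\ge1$ maximal intervals. Each has at least $W$
elements, of which the first $W$ are outside $J$. Each element of
$J\setminus A$ immediately follows one of the intervals. Therefore
$|J|\le|A|-We+e$ and $|A\cup J|\le|A|+e$. The exponent is at most
$1-(W-2)e\le3-W$, and we may take $C_W=4^BC_1$.

To find the functions, let each $G_{ij}$ be the first $h$ bits of a
polynomial of degree less than $2t$ over $\mathrm{GF}(2^{2b})$. Random
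polynomials have the required independence. There are $q^{\Or(1)}$
choices, and equation~(\ref{eq-good}) can be tested for each in time
$q^{\Or(1)}$.
\end{proof}

To deduce Theorem~\ref{thm-upper}, take $W=\lceil8/\delta\rceil+4$ and
\[
b=\Big\lceil\frac{\ell+\log(2C_W)}{W-3}\Big\rceil,\qquad
h=\min\Big\{b,\Big\lfloor\frac{s-2b}W\Big\rfloor\Big\}.
\]
If $\ell$ is below a constant depending on $W$, then so is $n$, and the
one-time pad proves the theorem. So we may assume that
$W\le b\le\ell/(W-4)$. This gives
\[
\frac hb\ge\min\Big\{1,\frac s\ell\Big\}-\frac7W .
\]
If $h\le0$, this inequality shows that the one-time pad again suffices.
Otherwise, we concatenate at most $n$ frames. The memory is at most $s$,
and the cost is at most
$\exp(nC_Wq^{3-W})\le\exp(\epsilon^2/2)\le1+\epsilon^2$. By
equation~(\ref{eq-rate}), the rate is at most $2-\min\{1,s/\ell\}+8/W$. An
incomplete last frame adds $\Or(\ell)$ bits of key. The theorem now
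follows from Proposition~\ref{prop-cost}.

\section{Stream ciphers with random tables}
\label{sec-random}

We now prove the upper bound in Theorem~\ref{thm-reserve} and part~2 of
Theorem~\ref{thm-excess}. Part~3 is proved in Appendix~\ref{app}.

The first proof uses a net of pure states, as in Refs.~\cite{HLSW,DN}.
Adding up one trace distance per qubit would double the $\log n$ term. We
therefore apply the net to a conditional entropy.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm-reserve}]
Let $k_j=j+r$ for $j\ge1$. The device remembers all the key it has read,
and applies to qubit $j$ a Pauli operator $f_j(x)$, where $x$ is the first
$k_j$ bits. We choose $f_1,f_2,\dots$ in turn so that, for every message,
the entropy of ciphertext qubit $j$ conditioned on the earlier ones is at
least $1-\Or(r2^{-r})$. This entropy depends only on the state of the
first $j$ message qubits, and is concave in that state. So it is enough to
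consider pure $j$-qubit states.

Fix such a state, and put $m=2^{j+r}$. Let $\psi_x$ be the result of
applying $f_1,\dots,f_{j-1}$ with key $x$. Choose the values $f_j(x)$
independently and uniformly, and define
\[
\bar\psi=\frac1m\sum_x\psi_x,\qquad
\sigma=\Tr_j(\bar\psi)\otimes\frac\I2,\qquad
\omega=\frac1m\sum_xf_j(x)\,\psi_x\,f_j(x).
\]
The conditional entropy is $1-\mathrm{S}(\omega\|\sigma)$, where
$\mathrm S$ is the relative entropy. Let
$\|X\|_\sigma=\|\sigma^{-1/4}X\sigma^{-1/4}\|_F$, with inverses taken on
the support. Relative entropy is at most the sandwiched R\'enyi divergence
of order two~\cite{MDSFT}, that is,
$\mathrm{S}(\omega\|\sigma)\le\log(1+\|\omega-\sigma\|_\sigma^2)$.

The components of an operator along the four Pauli operators on qubit $j$
are orthogonal for this norm. The identity component of $\omega$ is
$\sigma$. Its component along any other Pauli operator $P$ equals that of
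$\frac1m\sum_x\xi_P(x)\psi_x$, where $\xi_P(x)=\pm1$ records whether
$f_j(x)$ commutes with $P$. Thus
\[
\|\omega-\sigma\|_\sigma^2\le\sum_{P\ne\I}\xi_P^{\mathsf T}\Gamma\xi_P,
\qquad
\Gamma_{xy}=\frac1{m^2}\big|\langle\psi_x|\sigma^{-1/2}|\psi_y\rangle\big|^2 .
\]
The matrix $\Gamma$ is positive semi-definite. Since $\sigma$ is the
average of the four Pauli conjugates of $\bar\psi$, we have
$\bar\psi\le4\sigma$. So every row sum of $\Gamma$, and hence its operator
norm, is at most $4/m$. Also
$\Tr\,\Gamma\le\Tr(\bar\psi\sigma^{-1})/m\le4\cdot2^j/m$.

Each $\xi=\xi_P$ is a vector of independent uniform signs. Let $g$ be a
standard Gaussian vector and $\theta=m/16$. Then
\begin{align*}
\E\exp(\theta\,\xi^{\mathsf T}\Gamma\xi)
&=\E\exp(\sqrt{2\theta}\,g^{\mathsf T}\Gamma^{1/2}\xi)
\le\E\exp(\theta\,g^{\mathsf T}\Gamma g)\\
&=\det(\I-2\theta\Gamma)^{-1/2}
\le\exp(2\theta\,\Tr\,\Gamma)\le\exp(2^{j-1}).
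\end{align*}
So $\xi^{\mathsf T}\Gamma\xi$ exceeds $16(2^{j-1}+u)/m$ with probability
at most $\exp(-u)$.

There is a set of at most $(5/\eta)^{2^{j+1}}$ pure states that comes
within $\eta$ of every pure $j$-qubit state in trace norm~\cite{HLSW}.
Take $\eta=4^{-r}$ and $u=2^{j+1}\ln(5/\eta)+2$. By a union bound, some
$f_j$ has $\mathrm{S}(\omega\|\sigma)=\Or(r2^{-r})$ on this whole set.
Moving a state by $\eta$ changes the conditional entropy of a qubit by
$\Or(\eta\log\frac1\eta)$, whatever the size of the conditioning
system~\cite{AF}. The bound therefore holds for all states.

By the chain rule,
$\mathrm{S}(R(\rho)\|\I/2^n)=\Or(nr2^{-r})$ for every $\rho$. By Pinsker's
inequality, the error is at most $\epsilon$ for some
$r=\ell+\log\ell+\Or(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-excess}, part 2]
Let $p=\lfloor\epsilon^22^s/(4n)\rfloor$ and
$k_j=s+j+\lfloor j/p\rfloor$ for $j\ge1$. This gives the stated key
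length. The public coins choose every label and every next state in the
tables independently and uniformly.

Run the cipher with two independent keys. Let $\mathcal A$ be the set of
steps at which the two runs consult the same table entry. At any other
step they obtain independent labels and independent next states. Hence
$\E\,\lambda(a)^2=\Pr[\supp(a)\subseteq\mathcal A]$, and we may take
$w_T=\Pr[\mathcal A=T]$.

For an interval $I$ to be a maximal interval of $\mathcal A$, the keys
must agree on all bits read during $I$. Unless $I$ starts at step $1$, the
two independent states chosen just before $I$ must also coincide. If it
does start at step $1$, then $s$ additional key bits must agree. Thus
$w_T\le\prod_I2^{-s-|I|-\lfloor|I|/p\rfloor}$, where $I$ runs over the
maximal intervals of $T$. The cost is therefore at most
\[
\prod_{\text{all intervals }I}\big(1+2^{-s-\lfloor|I|/p\rfloor}\big)
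\le\exp(2np\,2^{-s})\le1+\epsilon^2 .\qedhere
\]
\end{proof}

\section{Optimality}
\label{sec-lower}

We begin with what the rank argument gives. On a pure product message, the
ciphertext of qubits $i+1,\dots,j$ is a mixture of at most
$2^{s+k_j-k_i}$ pure states, or $2^{k_j}$ if $i=0$. A state whose rank is
at most half the dimension has distance at least $1$ from the completely
mixed state. So every stream cipher with error at most $1/2$ has
\begin{equation}
\label{eq-rank}
k_j-j\ge0,\qquad k_j-j\ge(k_i-i)-s\qquad(i\le j).
\end{equation}

To measure smaller leaks, let $\tau$ denote the trace divided by the
dimension. For $L\ge0$, define
\[
\phi(L)=\tau\big((\I+L)^{-1}\big),\qquad
\zeta(L)=\tau\big(L(\I+L)^{-2}\big).
\]
The function $\phi$ is convex. The next proposition says that it increases
by a definite amount when a random pure state passes through a map with
few Kraus operators. Low moments of a random state are a standard tool for
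such estimates (see, e.g., Ref.~\cite{AE}). The important feature here is
that the bound does not deteriorate with the output dimension or with the
largest eigenvalue of the output.

\begin{proposition}
\label{prop-leak}
Let $\cN=\cN_1+\cN_2$ be a sum of completely positive maps from operators
on $\mathbb C^D$ to operators on $\cH$. Suppose $\cN_1$ has at most
$\nu\dim\cH$ Kraus operators, where $\nu\ge1$. Let $\bar L=\cN(\I/D)$ and
$\beta=\tau(\cN_2(\I/D))$. For a Haar-random pure state $\psi$,
\[
\E\,\phi(\cN(\psi))-\phi(\bar L)\ge
\frac1{3\nu}\Big(\zeta(\bar L)-\beta-\frac\nu{4D}\Big)_+^2,
\]
where $x_+=\max\{x,0\}$.
\end{proposition}

\begin{proof}
For a block matrix $X=(X_{ij})$ on $\mathbb C^D\otimes\cH$, let
$X(\psi)=\sum_{ij}\psi_i\psi_j^*X_{ij}$, where $\psi_i$ are the
coordinates of $|\psi\rangle$. Let
$\bar X=\E X(\psi)=\frac1D\sum_iX_{ii}$, and let $X'=(X_{ji})$ be the
partial transpose.

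Put $M=\I+\bar L$ and $Z_{ij}=M^{-1}\cN(|i\rangle\langle j|)M^{-1}$. Then
$Z\ge0$, $\bar Z=\bar LM^{-2}\le\I/4$, and $\tau(Z)=\zeta(\bar L)$. The two
maps give a decomposition $Z=Z_1+Z_2$ into positive operators, with
$\tau(Z_2)\le\beta$. Let $P$ project onto the support of $Z_1$, so that
$\tau(P)\le\nu/D$. Let $Q=P-\I\otimes\bar P$. Then
\[
\bar Q=0,\qquad Q^2\le\I,\qquad
\tau(Q^2)=\tau(P)-\tau(\bar P^2)\le\nu/D,
\]
and
\begin{equation}
\label{eq-corr}
\tau(QZ)=\tau(PZ)-\tau(\bar P\bar Z)\ge\zeta(\bar L)-\beta-\frac\nu{4D}.
\end{equation}

Let $Y=\cN(\psi)-\bar L$, which has mean zero. The identity
\[
(M+Y)^{-1}=M^{-1}-M^{-1}YM^{-1}+M^{-1}Y(M+Y)^{-1}YM^{-1}
\]
shows that the increase in $\phi$ is $\Delta=\E\,\tau(V^\dagger V)$, where
$V=(M+Y)^{-1/2}YM^{-1}$. Apply the Cauchy--Schwarz inequality to $V$ and
$(M+Y)^{1/2}M^{-1}Q(\psi)$. Since $M^{-1}YM^{-1}=Z(\psi)-\bar Z$ and
$\bar Q=0$, we get
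\begin{equation}
\label{eq-cs}
\big(\E\,\tau(Q(\psi)Z(\psi))\big)^2\le
\Delta\cdot\E\,\tau\big(Q(\psi)^2(M^{-2}+Z(\psi))\big).
\end{equation}

Recall that $\E\,\psi^{\otimes k}$ is the sum of the $k!$ permutations of
the tensor factors, divided by $D(D+1)\cdots(D+k-1)$. Terms that contain
$\sum_iQ_{ii}$ vanish. With $k=2$, we find
\[
\E\,\tau(Q(\psi)Z(\psi))=\frac{\tau(QZ)}{D+1},\qquad
\E\,\tau(Q(\psi)^2M^{-2})\le\frac{\tau(Q^2)}{D+1}\le\frac{2\nu}{(D+1)^2}.
\]
With $k=3$, one transposition and the two $3$-cycles remain:
\[
\E\,\tau(Q(\psi)^2Z(\psi))=
\frac{D\,\tau(\overline{Q^2}\,\bar Z)+\tau(Q^2Z)+\tau\big((Q')^2Z'\big)}
{(D+1)(D+2)}.
\]
The first term in the numerator is at most $\nu/4$, and the second is at
most $1/4$. For the third, we use the map
$X\mapsto\Tr(X)\I-X^{\mathsf T}$, which is completely
positive~\cite{WH}. Applying it to the first factor of $Z$ gives
$Z'\le\I\otimes D\bar Z\le(D/4)\I$. Since $Q'$ is Hermitian and
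$\tau((Q')^2)=\tau(Q^2)$, the third term is at most $\nu/4$.

The last expectation in equation~(\ref{eq-cs}) is thus at most
$3\nu/(D+1)^2$. Hence $\Delta\ge\tau(QZ)^2/(3\nu)$, and
equation~(\ref{eq-corr}) completes the proof.
\end{proof}

Now take a stream cipher with error at most $\epsilon\le1/2$. Divide the
qubits into consecutive blocks, ending at positions $n_1<n_2<\cdots$, and
put $n_0=0$. Let $D_j$ be the dimension of block $j$. As the message, take
independent Haar-random states $\psi_j$ on the blocks. Let $L_j$ be
$2^{n_j}$ times the ciphertext of the first $j$ blocks, averaged over the
key, with $L_0=1$. It is a function of the coins and of
$\psi_1,\dots,\psi_j$. With the coins and the earlier states fixed,
$\psi_j\mapsto L_j$ is a completely positive map, and it sends $\I/D_j$ to
$L_{j-1}\otimes\I$.

For $\nu\ge1$, call block $j$ \emph{$\nu$-thin} if this map can always be
decomposed as in Proposition~\ref{prop-leak}, with
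$\E\,\beta+\nu/(4D_j)\le1/16$. The expectation is over the coins and the
earlier states.

\begin{corollary}
\label{cor-sum}
If block $j$ is $\nu_j$-thin for each $j$ in a set $J$, then
$\sum_{j\in J}1/\nu_j\le192\,\epsilon$.
\end{corollary}

\begin{proof}
We have $\tau(L_j)=1$ and $\E\,\tau|L_j-\I|\le\epsilon$. For $x\ge0$, both
\[
\frac1{1+x}-\frac12+\frac{x-1}4=\frac{(x-1)^2}{4(1+x)}
\quad\text{and}\quad
\frac14-\frac x{(1+x)^2}=\frac{(x-1)^2}{4(1+x)^2}
\]
are at most $|x-1|/4$. So $\E\,\phi(L_j)\le1/2+\epsilon/4$ and
$\E\,\zeta(L_j)\ge1/8$. The sequence $\E\,\phi(L_j)$ starts at $1/2$, and
is non-decreasing by convexity. By Proposition~\ref{prop-leak} and
Jensen's inequality, it increases by at least $1/(768\nu_j)$ at each
$j\in J$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm-reserve}]
Use blocks of $r+2$ qubits. The map $\psi_j\mapsto L_j$ has one Kraus
operator for each value of the first $k_{n_j}\le n_j+r$ key bits. Each of
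the $\lfloor n/(r+2)\rfloor$ complete blocks is therefore $2^r$-thin, with
$\beta=0$. Now apply Corollary~\ref{cor-sum}.
\end{proof}

With bounded memory there is a second way to count Kraus operators. Write
$L_{j-1}=\sum_vL^v$, where $L^v$ is the contribution of the keys that leave
the device in state $v$ just before block $j$. If the block reads
$\kappa_j$ bits $y$ and applies the unitary $U_{v,y}$, then
\begin{equation}
\label{eq-split}
L_j=\sum_{v\in\{0,1\}^s}L^v\otimes
D_j\,\E_y\,U_{v,y}\psi_jU_{v,y}^\dagger .
\end{equation}
This map has at most $2^{\kappa_j}\sum_v\mathrm{rank}\,L^v$ Kraus operators.

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Since $K\ge n$, we may assume that $s\le\ell'$ and that $\ell'$ is large.
Use blocks of $w=\lfloor\ell'-2\log\ell'\rfloor$ qubits. By
equation~(\ref{eq-split}), a complete block with $s+\kappa_j\le2w-2$ is
$2^{w-2}$-thin. By Corollary~\ref{cor-sum}, there are at most
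$48\epsilon2^w\le48n/\ell'^2$ such blocks. Every other complete block
reads at least $2w-1-s$ bits. Hence
\[
K\ge\Big(\frac nw-1-\frac{48n}{\ell'^2}\Big)(2w-1-s)
\ge\Big(2-\frac{s+1}w-\frac{96}{\ell'}\Big)n-2w .
\]
Finally, $(s+1)/w=s/\ell'+\Or(\log\ell'/\ell')$.
\end{proof}

This proof bounded the rank of $L^v$ by the dimension. We can do better
when the key is barely longer than the message. Call a block
\emph{balanced} if it reads exactly as many bits as it has qubits. We show
that $t$ long balanced blocks reduce the effective rank by a factor of
order $t$. This is analogous to Kolmogorov's estimate that a critical
branching process survives $t$ generations with probability $\Or(1/t)$.

\begin{proposition}
\label{prop-decay}
Let $\gamma=1/64$, $t\ge1$, and $\theta=\gamma^4t/13$. Suppose the $t$
blocks just before block $j$ are balanced, and each has dimension at least
$t$. Then there are decompositions $L^v=L^v_1+L^v_2$ into positive
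operators with
\[
\sum_v\mathrm{rank}\,L^v_1\le\frac{2^{s+n_{j-1}}}\theta,\qquad
\E\sum_v\tau(L^v_2)\le2\gamma .
\]
\end{proposition}

\begin{proof}
We apply Proposition~\ref{prop-leak} backwards in time. For $0\le i<j$, let
$m_i$ be the number of qubits in the $i$ blocks just before block $j$. Let
$\Lambda_i$ be $2^{s+m_i}$ times the joint density matrix of their
ciphertext and the state $v$. Then $\tau(\Lambda_i)=1$, and for $i\ge1$
the average of $\Lambda_i$ over $\psi_{j-i}$ is $\I\otimes\Lambda_{i-1}$.
Therefore
\[
u_i=\E\,\tau\big(\Lambda_i(\I+\Lambda_i/\theta)^{-1}\big)
=\theta\big(1-\E\,\phi(\Lambda_i/\theta)\big)
\]
is a non-increasing sequence in $[0,1]$. By the Cauchy--Schwarz inequality,
\[
\theta\,\E\,\zeta(\Lambda_i/\theta)
=\E\,\tau\big(\Lambda_i(\I+\Lambda_i/\theta)^{-2}\big)\ge u_i^2 .
\]

Let $1\le i\le t$. The unitaries on these $i$ blocks, and the state $v$,
are determined by the state before block $j-i$ and by $m_i$ bits of key.
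So $\psi_{j-i}\mapsto\Lambda_i/\theta$ has at most $2^{s+m_i}$ Kraus
operators, which is its output dimension. Proposition~\ref{prop-leak} with
$\nu=1$ and $\beta=0$, together with Jensen's inequality, gives
\[
u_{i-1}-u_i\ge\frac1{3\theta}
\Big(u_{i-1}^2-\frac\theta{4D_{j-i}}\Big)_+^2 .
\]
Here $\theta/(4D_{j-i})\le\gamma^2/2$. If $u_t\ge\gamma$, the total
decrease would be at least $t\gamma^4/(12\theta)>1$, which is impossible.
So $u_{j-1}\le u_t<\gamma$.

Now $\Lambda_{j-1}=\bigoplus_v2^sL^v$. Let $L_1^v$ be the spectral part of
$L^v$ on which $2^sL^v>\theta$, and let $L_2^v$ be the rest. The rank bound
follows from $\tau(\Lambda_{j-1})=1$. Since $x\le2x/(1+x/\theta)$ for
$0\le x\le\theta$, we also have $\E\sum_v\tau(L_2^v)\le2u_{j-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-excess}, part 1]
Let $V=K-n+s+1\ge1$. We may assume that $n$ is large. Call $k_i-i$ the
\emph{level} of position $i$. By equation~(\ref{eq-rank}), all levels lie
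in $\{0,\dots,V-1\}$.

Among the positions in $\{0,\dots,n\}$ that are multiples of
$\lceil3\log n\rceil$, keep those whose level lies in the most frequent
residue class modulo $s+1$. Their number is $N=\Omega(n/\log^2n)$. Cut the
stream into blocks at these positions. A block between two cuts has
dimension at least $n^3$, and is balanced if the cuts have the same level.
The level never falls by more than $s$, so it is non-decreasing along the
cuts. The cuts thus form at most $V$ consecutive groups of constant level.

If $V>N/4$ we are done, since $2^s\ge n$. Otherwise, let
$t=\lfloor N/(4V)\rfloor\ge N/(8V)$. At least $N-V(t+1)\ge N/2$ blocks lie
within a group and are immediately preceded by $t$ blocks of the same
group. For each of them, substitute the decomposition from
Proposition~\ref{prop-decay} into equation~(\ref{eq-split}). As
$2^{\kappa_j}=D_j$, we may take $\nu=2^s/\theta$, and $\E\,\beta\le1/32$.
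Moreover, $1\le\nu=\Or(n^2)$ and $D_j\ge n^3$. So each of these blocks is
$\nu$-thin for large $n$.

Corollary~\ref{cor-sum} now gives $N\theta=\Or(2^s)$. Since
$\theta=\Omega(N/V)$, we conclude that $V=\Omega(N^2/2^s)$.
\end{proof}

\appendix

\section{Deferred proofs}
\label{app}

\begin{proof}[Proof of Proposition~\ref{prop-cost}]
Index the Hermitian Pauli operators as $P_a$, so that conjugation by the
operator labeled $o$ multiplies $P_a$ by $(-1)^{\ip{a,o}}$. Then $P_a$ has
support $\supp(a)$, and $R(P_a)=\lambda(a)P_a$. Comparing the trace and
Frobenius norms,
\[
\trn{R(\rho)-\I/2^n}^2\le2^n\,\Tr\,R(\rho)^2-1
=\sum_a\lambda(a)^2(\Tr P_a\rho)^2-1 .
\]
If $\rho_T$ is the marginal of $\rho$ on $T$, then
\[
\sum_{a:\,\supp(a)\subseteq T}(\Tr P_a\rho)^2
=2^{|T|}\,\Tr\,\rho_T^2\le2^{|T|}.
\]
Averaging over the coins and using Jensen's inequality gives the first
claim. For a concatenation, $\E\,\lambda(a)^2$ factors over the parts, so
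we may multiply their weights.
\end{proof}

The last construction uses overlapping windows of logarithmic length. A
similar layout is used to build unitary designs in Ref.~\cite{SHH}.

\begin{proof}[Proof of Theorem~\ref{thm-excess}, part 3]
Let $q=2^b$ be the least power of two above $C'n^3/\epsilon^2$, for a large
constant $C'$. If $b>n$, use the one-time pad. Otherwise take
$N=\lceil n/b\rceil$ blocks of $b$ qubits and a key
$u_0,\dots,u_N\in\{0,1\}^b$. Block $i$ receives the label
$F_i(u_{i-1},u_i)$, where the $F_i$ are independent random functions. The
memory is $2b$, and $K\le n+2b$. We show that some fixed choice of the
$F_i$ has small cost.

The coefficient $\lambda(a)$ factors over the maximal intervals of blocks
on which $a_i\ne0$, since these use disjoint parts of the key. An interval
of $m$ blocks contributes
\[
q^{-(m+1)}\,\mathbf 1^{\mathsf T}H_m\cdots H_1\mathbf 1,
\]
where $\mathbf 1$ is the all-ones vector and the $H_i$ are independent
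$q\times q$ matrices of independent uniform signs. For such a matrix $H$
and a fixed real vector $x$, the inequalities of Bernstein and
Hoeffding~\cite[Chapter~2]{Vershynin} give
\begin{align*}
\Pr\big[\|Hx\|^2>(1+1/n)\,q\|x\|^2\big]&\le2\exp(-\Omega(q/n^2)),\\
\Pr\big[(\mathbf 1^{\mathsf T}Hx)^2>Cnq\|x\|^2\big]&\le2\exp(-Cn/2).
\end{align*}
Apply the first bound to $H_1,\dots,H_{m-1}$ in turn, and the second to
$H_m$. There are at most $16^n$ strings $a$, and at most $n$ applications
for each. For large $C$ and $C'$, some choice of the $F_i$ therefore avoids
all these events. Since $(1+1/n)^n<3$, the square of each interval's
contribution is then at most $3Cn\,q^{-(m+1)}$.

For a union of blocks $T$, let $w_T$ be the product of these bounds over
its maximal intervals. An interval of $m$ blocks contributes a factor
$q^m$ to $2^{|T|}$, and there are at most $n^2$ intervals in all. The cost
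is at most $(1+3Cn/q)^{n^2}$, which is at most $1+\epsilon^2$ when
$C'\ge6C$.
\end{proof}

\end{document}
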